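\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MF}{\mathcal{M}_{\mathcal F}}
\newcommand{\MN}{\mathcal{M}_{\mathcal N}}

\title{\textbf{Transit-MP Revisited: A Short Proof of Network Stability under Unblocked Sources and Bounded Travel Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transit-MP is a max-pressure (MP) signal controller that weights connected vehicles (CVs) by travel time and occupancy. Its main theorem states that it strongly stabilizes the network for every demand in the interior of the admissible region, even if only some vehicles are connected. The original proof differentiates a double-integral Lyapunov functional along the traffic dynamics of every link. We give a short proof that uses a quadratic function of the source queues and no link dynamics. As in the original, links have finite storage, arrival rates are bounded with a fixed conditional mean, CVs are Bernoulli sampled, and a long source queue is never blocked. If the controller also operates the source signals, we need the total CV weight on the real links to have a finite long-run mean. This is weaker than the uniform travel time bound used in the original proof. If the sources are always green, no travel time condition is needed. The same argument allows unequal penetration rates without reducing the demand region. An example with one intersection shows that the travel time condition does not follow from admissibility and cannot be omitted when the sources are controlled.
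\end{abstract}

\noindent\textit{Keywords:} Max-pressure control; Transit signal priority; Connected vehicle; Network stability; Lyapunov drift

\section{Introduction}

Max-pressure (MP) control lets each intersection choose its phase by comparing traffic on its incoming and outgoing links. Much of its appeal comes from a network-wide guarantee: with point queues of unlimited capacity, this local rule stabilizes every strictly admissible demand \citep{tassiulas,varaiya}. Many variants now exist, and their stability is usually established by a Lyapunov drift calculation \citep{review}.

One stream of this work considers links with finite storage. \citet{li} placed unbounded fictitious queues at the network entrances and introduced a Lyapunov functional that records the distribution of vehicles along each link. \citet{cvmp} adapted that framework to the travel times of connected vehicles (CVs). \citet{transit} then proposed Transit-MP, which accounts for transit stations and, following \citet{ahmed}, applies occupancy on the upstream side only. Their Theorem~2 asserts strong stability in partially CV environments. Its proof differentiates a double integral over each link, applies the conservation law, and bounds the resulting interior and boundary terms one at a time. It has two inputs that are not in the theorem's statement. One is an assumption, made during the proof, that long source queues are not blocked. The other is a uniform bound on link travel times, which is attributed to \citet{cvmp} as a consequence of admissibility. More recently, \citet{zhu} analyzed compositions of MP controllers with maximum red times. They note that negative drift is needed only in the source queues, but they still require a bounded state and a matching Lyapunov term for each real movement.

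A second stream, in queueing theory, shows that max-weight scheduling tolerates errors that are small relative to the queue lengths \citep{eryilmaz,neely}. Relatedly, \citet{payra} remark that MP acts as max-weight when outgoing queues are bounded relative to incoming ones. Networks with finite internal buffers were studied by \citet{giaccone}. Our proof applies the error-tolerance idea, which is not new, to Transit-MP. \emph{Seen from the source queues, Transit-MP is a max-weight rule with two errors: the weights on the real links and the CV sampling noise.} The real links can therefore be left out of the Lyapunov function.

This study makes three contributions. 1) We prove the stability theorem by one drift calculation, under the storage, arrival, sampling and unblocked-source assumptions of the original proof. Its travel time bound is weakened to a bound in the mean, and is removed if the sources are always green. Hoeffding's inequality is the only outside result used. 2) Under the same assumptions, the proof gives the full admissible region for unequal penetration rates, where Theorem~4 of \citet{transit} gives a reduced region. 3) We show that, with controlled sources, the theorem is false if the travel time condition is omitted. We therefore state that condition as a hypothesis.

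\section{Preliminaries}

\subsection{Network definition}

We use the continuous-time model of \citet{transit}, with a single index for each movement. The finite set of movements $\mathcal M$ consists of real movements $\MN$ and fictitious source movements $\MF$. Movement $m$ has saturation rate $\hat c_m>0$, signal $s_m\in\{0,1\}$ and vehicle count $z_m(t)$. The set of feasible signal vectors is $\mathcal S$. The turning ratio $r_{m'm}\in[0,1]$ is the share of the discharge of $m$ that joins $m'$. It is zero unless $m'$ is a real movement directly downstream of $m$.

For a source $f\in\MF$, write $\rho_f=z_f\ge0$ for its point queue. It evolves according to
\begin{equation}
\dot\rho_f(t)=a_f(t)-\min\{c_f(t)s_f(t),\,\mu_f(t)\}. \label{eq:dyn}
\end{equation}
Here $a_f(t)$ is the arrival rate, and $c_f(t)\in\{0,\hat c_f\}$ is defined below. The rate $\mu_f(t)\ge0$ is the discharge permitted by the available vehicles and the downstream space. The initial state is arbitrary and fixed. The proof does not need to know how vehicles move on the real links.

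\subsection{Transit-MP}

A CV $v$ on a real link has a normalized travel time $\tau_v\ge0$, which is its elapsed time on the link divided by the free-flow time. It also has an occupancy $p_v\in[1,p^{max}]$ and an indicator $\beta_v\in\{0,1\}$, which excludes a transit vehicle that has yet to pass its last station on the link. With $\mathcal V_m^{cv}$ the set of CVs of movement $m$, the upstream and downstream weights are
\[
w_m^u=\sum_{v\in\mathcal V_m^{cv}}\beta_vp_v\tau_v,\qquad
w_m^d=\sum_{v\in\mathcal V_m^{cv}}\beta_v\tau_v\qquad(m\in\MN).
\]
For a source, $w_f^u=w_f^d=y_f$, the number of CVs in its queue. Put
\begin{equation}
b_m=\sum_{m'\in\MN}r_{m'm}w_{m'}^d,\qquad
c_m=\begin{cases}\hat c_m,& w_m^d\ge b_m,\\ 0,& w_m^d<b_m.\end{cases} \label{eq:gate}
\end{equation}
At each time, Transit-MP selects
\begin{equation}
\bm s^*\in\arg\max_{\bm s\in\mathcal S}P(\bm s),\qquad
P(\bm s)=\sum_{m\in\mathcal M}s_mc_m\,(w_m^u-b_m), \label{eq:policy}
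\end{equation}
with ties broken arbitrarily.

The policy appears in two forms in \citet{transit}, and we cover both. Their proof uses Eq.~\eqref{eq:policy} as written, with the sources included. We call this the case of \emph{controlled sources}. Their defining Eq.~(5) sums over real movements only and sets no source signal. We read this as $s_f^*=1$ and $c_f=\hat c_f$, in line with \citet{zhu}, and call it the case of \emph{free sources}.

\section{Network stability of Transit-MP}

\subsection{Definitions and Lemmas}

\begin{definition}[Admissible demand region]
Let $\bm r=(r_{m'm})$ and $\hat{\bm c}=\mathrm{diag}(\hat c_m)$. The admissible region is
\[
\bm\Lambda=\{\bm a:\ \bm a\preceq(\bm I-\bm r)\hat{\bm c}\bar{\bm s}\ \text{ for some }\bar{\bm s}\in\mathrm{conv}\,\mathcal S\},
\]
and $\bm\Lambda^{int}$ is its interior.
\end{definition}

\begin{definition}[Strong stability]
The network is strongly stable if
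\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\sum_{m\in\mathcal M}z_m(t)\,\mathrm dt<\infty .
\]
\end{definition}

The next three assumptions make explicit what the original proof uses about storage, arrivals, source discharge and sampling.

\begin{assumption}[Storage and arrivals]\label{as:basic}
The real links together hold at most $Z<\infty$ vehicles. The arrival rates $a_f(t)\ge0$ are uniformly bounded, and $\E[a_f(t)\mid\rho_f(t)]=a_f$, the entry of the mean demand $\bm a$ for source $f$.
\end{assumption}

\begin{assumption}[Unblocked sources]\label{as:source}
There is a constant $0\le\rho^\mu<\infty$ such that $\mu_f(t)\ge c_f(t)$ whenever $\rho_f(t)>\rho^\mu$.
\end{assumption}

\citet{transit} impose this condition, in contrapositive form, when they bound their term $\eta_2$.

\begin{assumption}[CV sampling]\label{as:cv}
Each source $f$ has a penetration rate $\pi_f\in(0,1]$. For each $t$ there are independent Bernoulli$(\pi_f)$ variables $\xi_1,\xi_2,\dots$ whose partial sums $S_k$ satisfy $|y_f(t)-S_{\lfloor\rho_f(t)\rfloor}|\le2$.
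\end{assumption}

Here $\xi_k$ indicates whether the $k$th vehicle from the back of the queue is connected, and the constant $2$ allows for a fraction of a vehicle at each end. The assumption holds if the vehicles are labeled independently given the traffic state, as in \citet{transit}. It also holds if each vehicle is labeled once, independently of the other labels and of the arrival process, and the queue is first-in first-out. The queue then consists of the latest arrivals, and the labels of all arrivals, read backwards and extended by fresh variables, are independent whatever the controller has done.

The signals depend on the labels, so the queue length may depend on them too. The following lemma permits any such dependence.

\begin{lemma}[Sampling error]\label{lem:sample}
Under Assumptions~\ref{as:basic} and~\ref{as:cv}, for every $\delta>0$ there is a finite $K_\delta$ such that, for all $f$ and $t$,
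\[
\E|y_f(t)-\pi_f\rho_f(t)|\le\delta\,\E\rho_f(t)+K_\delta .
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor\rho_f(t)\rfloor$. Since $|S_k-\pi_fk|\le k$ for every $k$,
\[
|y_f-\pi_f\rho_f|\le3+|S_N-\pi_fN|\le3+\delta N+\sum_{k\ge1}k\,\mathbf 1\{|S_k-\pi_fk|>\delta k\}.
\]
By the inequality of \citet{hoeffding}, $\Pr(|S_k-\pi_fk|>\delta k)\le2e^{-2\delta^2k}$. Taking expectations proves the claim with $K_\delta=3+\sum_{k\ge1}2ke^{-2\delta^2k}$.
\end{proof}

\subsection{Stability of Transit-MP}

The real links enter the argument through their storage $Z$ and their total weight,
\[
W(t)=\sum_{m\in\MN}w_m^u(t),\qquad
\overline W=\limsup_{T\to\infty}\frac1T\int_0^T\E W(t)\,\mathrm dt .
\]
The bound $\tau_v\le\tau^{max}$ used by \citet{transit} gives $W(t)\le Zp^{max}\tau^{max}$ at all times, and hence $\overline W<\infty$.

\begin{theorem}[Stability of Transit-MP in partially CV environments]\label{thm:main}
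Let Assumptions~\ref{as:basic} and~\ref{as:source} hold, and let $\bm a\in\bm\Lambda^{int}$.
\begin{enumerate}
\item[(a)] With free sources, the network is strongly stable under Transit-MP.
\item[(b)] With controlled sources, the same holds if Assumption~\ref{as:cv} is satisfied and $\overline W<\infty$. The rates $\pi_f$ need not be equal.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F=|\MF|$ and $C=\max_m\hat c_m$. Sums over $f$ run over $\MF$, and in case (a) we put $\pi_f=1$. Choose $\epsilon>0$ with $\bm a+\epsilon\bm1\in\bm\Lambda$. Since $\bm r$ is nonnegative, some $\bar{\bm s}\in\mathrm{conv}\,\mathcal S$ satisfies
\begin{equation}
0<a_f+\epsilon\le\hat c_f\bar s_f\le\hat c_f\qquad\text{for all }f. \label{eq:slack}
\end{equation}
Let $g_f=c_fs_f^*\in[0,\hat c_f]$ be the offered service and $h_f=a_f+\epsilon-g_f$ its shortfall. Then $|h_f|\le C$.

\medskip\noindent\textbf{First, we compute the drift of $V=\frac12\sum_f\pi_f\rho_f^2$.}
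We have
\[
\rho_f\min\{g_f,\mu_f\}\ge\rho_fg_f-C\rho^\mu .
\]
Indeed, if $\rho_f>\rho^\mu$, the minimum equals $g_f$ by Assumption~\ref{as:source}. Otherwise the right side is nonpositive. Eq.~\eqref{eq:dyn} and Assumption~\ref{as:basic} now give
\begin{equation}
\E\dot V\le FC\rho^\mu-\epsilon\sum_f\pi_f\E\rho_f+\E\sum_f\pi_f\rho_fh_f. \label{eq:drift}
\end{equation}

\noindent\textbf{Next, we bound the last term.}
In case (a), $g_f=\hat c_f$, so $h_f\le0$ by Eq.~\eqref{eq:slack} and the term is nonpositive.

In case (b), let $x_f=\max\{y_f-b_f,0\}$. By Eq.~\eqref{eq:gate}, source $f$ contributes $s_fc_fx_f=s_f\hat c_fx_f$ to $P(\bm s)$. A real movement contributes between $0$ and $Cw_m^u$, because $w_m^u\ge w_m^d$. As $P$ is linear and $\bm s^*$ maximizes it,
\[
\sum_f(a_f+\epsilon)x_f\le P(\bar{\bm s})\le P(\bm s^*)\le\sum_fg_fx_f+CW .
\]
That is, $\sum_fx_fh_f\le CW$. Also $|x_f-y_f|\le b_f\le W$. Replacing $x_f$ by $\pi_f\rho_f$ therefore gives
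\[
\sum_f\pi_f\rho_fh_f\le C(F+1)W+C\sum_f|y_f-\pi_f\rho_f| .
\]
Apply Lemma~\ref{lem:sample} with $\delta=\epsilon\min_f\pi_f/(2C)$ and substitute into Eq.~\eqref{eq:drift}. With $K=FC(\rho^\mu+K_\delta)$,
\begin{equation}
\E\dot V\le K+C(F+1)\,\E W-\frac\epsilon2\sum_f\pi_f\E\rho_f. \label{eq:final}
\end{equation}
In case (a), Eq.~\eqref{eq:final} holds with the $W$ term deleted.

\medskip\noindent\textbf{Finally, we average over time.}
The rates in Eq.~\eqref{eq:dyn} are bounded, so $\dot V$ is bounded on $[0,T]$ and $\int_0^T\E\dot V\,\mathrm dt=\E V(T)-V(0)\ge-V(0)$. Integrate Eq.~\eqref{eq:final}, divide by $T$, and add the at most $Z$ vehicles on the real links:
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\sum_{m\in\mathcal M}z_m(t)\,\mathrm dt
\le Z+\frac{2\bigl(K+C(F+1)\overline W\bigr)}{\epsilon\min_f\pi_f},
\]
again with the $\overline W$ term deleted in case (a). The right side is finite.
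\end{proof}

With equal rates $\pi_f=\pi$ and the bound $\tau_v\le\tau^{max}$, part (b) is Theorem~2 of \citet{transit}. With unequal rates and the same bound, it contains their Theorem~4 and extends it to all of $\bm\Lambda^{int}$, because the factors $\pi_f$ in $V$ match the scale on which the controller observes each queue. Occupancies, station indicators and the turning ratios in Eq.~\eqref{eq:gate} may vary arbitrarily over time within their ranges.

\section{Limits of the stability guarantee}

It is natural to ask whether the condition $\overline W<\infty$ could be derived from the other hypotheses. The next example shows that it cannot. Its mechanism, a green phase directed into a full link, is the loss of work conservation described by \citet{gregoire}.

\begin{proposition}[The extra conditions cannot be omitted]\label{prop:example}
For every penetration rate $\pi\in(0,1]$, there are a network, an initial state and a demand $\bm a\in\bm\Lambda^{int}$ for which Transit-MP is not strongly stable, with either free or controlled sources. Assumptions~\ref{as:basic} and~\ref{as:cv} hold in both cases, and Assumption~\ref{as:source} holds when the source is controlled.
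\end{proposition}

\begin{proof}
A source $f$ feeds link 1, which ends at an intersection. Link 2 is a loop that leaves this intersection and returns to it. Movement $m_1$ leads from link 1 to link 2, and movement $m_2$ leads from link 2 out of the network. Exactly one of them is green at a time, whatever the source signal. The turning ratios along the route and both free-flow times equal $1$. Link 2 has room for one vehicle. Link 1 is longer and faster, and its inlet accepts flow at rate $1$ while it is empty.

In the order $(f,m_1,m_2)$, take saturation rates $(\frac15,1,1)$ and constant demand $\bm a=(\frac1{10},0,0)$. The average signal $\bar{\bm s}=(1,\frac25,\frac35)$ gives $(\bm I-\bm r)\hat{\bm c}\bar{\bm s}=(\frac15,\frac15,\frac15)$, so $\bm a\in\bm\Lambda^{int}$. Arriving vehicles are independently connected with probability $\pi$ and queue in order of arrival.

Initially the source is empty and each link holds one bus at its stop line. Both buses are connected and have $\beta_v=1$. The bus on link 1 has occupancy $3$ and elapsed time $2$. The bus on link 2 has occupancy $1$ and elapsed time $1$.

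While neither bus has moved, $w_{m_1}^d\ge t+2>t+1=b_{m_1}$, so $c_{m_1}=1$. The pressure of $m_1$ is at least $3(t+2)-(t+1)=2t+5$, whereas that of $m_2$ is $t+1$. Transit-MP thus gives green to $m_1$, which cannot discharge because link 2 is full. Neither bus ever moves, and the network contains $2+t/10$ vehicles at time $t$. It is not strongly stable.

If the source is controlled, then $y_f\le\rho_f\le t/10<t+2\le b_f$, so $c_f=0$ at all times. The inlet of link 1 stays empty, and Assumption~\ref{as:source} holds, even with $\hat c_f$ in place of $c_f(t)$.
\end{proof}

Thus the condition on $\overline W$ cannot be deleted from Theorem~\ref{thm:main}(b), and Assumption~\ref{as:source} cannot be deleted from Theorem~\ref{thm:main}(a). In particular, admissibility does not bound travel times under Transit-MP. Both links in the example contain a CV, so the failure is not caused by missing observations. The example relies on occupancy weighting and makes no claim about the controller of \citet{cvmp}.

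We have used the same $c_f$ in the dynamics and in the pressure, as \citet{transit} do. If the zero in Eq.~\eqref{eq:gate} is meant to affect only the pressure, the source discharge can only increase, and the proof of Theorem~\ref{thm:main} is unchanged. The example then holds with ties at the source broken toward red.

\section{Conclusion and Future Work}

Under finite storage, bounded arrivals with a fixed conditional mean, and unblocked sources, the stability of Transit-MP for strictly admissible demand follows from the drift of the source queues alone. With controlled sources, the proof also uses Bernoulli CV sampling and a finite long-run mean for the real-link weights, and the latter condition cannot be omitted. Like the original analysis, ours assumes that signals are updated continuously and without lost time.

The short proof also shows how much these hypotheses contribute. Assumption~\ref{as:source} and the travel time condition are properties of the controlled traffic, and once they hold, the phases chosen at real intersections play no further role. Finding conditions on storage and demand that guarantee them, for Transit-MP or for a modification of it, is a question we leave open.

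\end{document}
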